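\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,enumerate,url}
\allowdisplaybreaks

\newcommand{\N}{\mathbb{N}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\fcns}{\operatorname{fcns}}
\newcommand{\own}{\operatorname{own}}
\newcommand{\anc}{\operatorname{anc}}

\title{Subpath Queries within Empirical Tree Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A string can be indexed within its higher-order empirical entropy. The corresponding index for trees, the XBW transform, is tied to the label entropy, although the label-shape entropy can be far smaller. For trees with $n$ nodes and $\sigma$ labels, we construct an index that counts the occurrences of a label path of length $m$ in time $\Oh(m)$. Up to $o(n\log\sigma)$ bits, its size is bounded by the $k^{th}$-order label-shape entropy and, simultaneously, by each of the known bounds that combine label and degree entropies. The result assumes $\log_\sigma n\ge(\log\log n)^{18}$ and $1\le k\le\log_\sigma n/(\log\log n)^{14}$. We also show that compressing the XBW string to its own higher-order entropy does not achieve this size.
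\end{abstract}

\section{Introduction}

For strings, higher-order empirical entropy bounds the space needed for searching as well as for storing. The FM-index represents a string within its $k^{th}$-order entropy plus a low-order term, and over alphabets of polylogarithmic size it counts the occurrences of a pattern of length $m$ in time $\Oh(m)$ \cite{FM05,FMMN07}.

For a node-labeled tree, the analogous problem is the \emph{subpath query}: count the downward paths, starting anywhere in the tree, whose labels spell a given word $a_1\cdots a_m$. In XPath notation this is the query $//a_1/\cdots/a_m$. Trees have several competing notions of empirical entropy, and only some of them come with an index. We review the situation for a tree $t$ with $n$ nodes and $\sigma\ge2$ labels. Entropies are unnormalized throughout and are defined in Section~\ref{sec-entropy}.

Ferragina, Luccio, Manzini and Muthukrishnan \cite{FLMM09} sort the nodes by the words on their paths to the root. The resulting \emph{XBW transform} answers a subpath query with $\Oh(m)$ rank and select operations. Since it brings together nodes whose ancestors are labeled alike, its labels can be compressed to the \emph{label entropy} $H^\ell_k(t)$; the shape is stored separately. For tries, Prezza \cite{Pre21} studied a run-length compressed variant. Carfagna and Tosoni \cite{CT25} recently stored the transform of a trie, including its shape, within a \emph{trie entropy} plus $o(n)$ bits, with query time $\Oh(m)$ for polylogarithmic $\sigma$. In both entropies, the context of a node consists of labels on its path to the root.

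Other measures were developed for storage and navigation. Ga\'nczorz \cite{Gan20} combined the label entropy with the \emph{degree entropy} $H^{\deg}$ of \cite{JSS12}. He obtained representations with constant-time navigation and leading terms $H^{\deg}+H^\ell_k$, $H^{\deg}+H^{\deg,\ell}_k$ and $H^\ell_k+H^{\ell,\deg}_k$. Hucke, Lohrey and Seelbach Benkner \cite{HLS19} introduced the \emph{label-shape entropy} $H_k$, whose contexts also contain left siblings, and gave a code of length $H_k(t)+o(n\log\sigma)$ for $k=o(\log_\sigma n)$. For unlabeled trees, Munro et al.\ \cite{MNSW21} combine many entropy bounds with constant-time navigation. None of these representations is an index for subpath queries.

The comparison in \cite{HLS20} shows how much is at stake. The label-shape entropy is incomparable with the three sums above and can be exponentially smaller than all of them. For $k>0$ it was the smallest of the four bounds on every XML document tested there, in one case by a factor of almost $100$. This raises the question of whether fast subpath search forces us to give up these savings.

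We show that it does not. Assume that $\log_\sigma n\ge(\log\log n)^{18}$. Theorem~\ref{thm-main} gives one data structure whose size is at most
\[
\min\bigl\{H_k(t),\;H^\ell_k(t)+H^{\ell,\deg}_k(t)\bigr\}+\Oh\left(\frac{n\log\sigma}{\log\log n}\right)
\]
bits for all $1\le k\le\log_\sigma n/(\log\log n)^{14}$, and which answers subpath queries in worst-case time $\Oh(m)$. The minimum is also below the other two sums. The structure lists occurrences, and one can walk through the tree from the root or from any occurrence in constant time per move. The leading term may in fact be replaced by the cost of $t$ under any deterministic top-down model with $(2\sigma)^k$ states (Section~\ref{sec-models}), which covers the trie entropy as well. For the remaining orders $k=o(\log_\sigma n)$ we obtain redundancy $o(n\log\sigma)$ with an additional $\Oh((\log\log n)^{13}\log_\sigma n)$ in the query time.

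Higher-order compression of the XBW string does not give such a result. In Section~\ref{sec-xbw} we construct tries with $H_2(t)=\Oh(\sqrt n\log n)$ whose label entropy, trie entropy and XBW string entropy are all $\Omega(n)$, up to order $\log_2n-4$. Our index therefore uses a different layout. We cut the tree into slices of height $B$, sort the slices in XBW order, and compress them as trees. The sorted order of the individual nodes is never stored. It is simulated by two passes of radix sort, each of which is inverted on demand. Short patterns can be tabulated, so a query may spend an extra $\Oh(\log_\sigma n)$ time, and the difficulty is to fit the simulation into this budget. Sorting the slices makes the pointers used for inversion short. Using two passes makes the inversion time linear in $B$.

Most of our tools are known. Coding small clusters by their frequencies follows \cite{FV07,Gan20,MNSW21}. The use of sampled orders at several scales, and of a sampled trie followed by binary search, goes back to compressed suffix arrays \cite{GV05}; see also \cite{Tha26a}. The first radix pass uses the technique of succinct string indexes \cite{BHMR11,GOR10}. The second uses function inversion \cite{Hel80,FN99}, which was combined with sampling for searching implicit sets in \cite{ACDI24} and applied to text indexing in \cite{CGK19,BBM26}; see also \cite{Tha26b}. Our result is purely asymptotic. For the trie entropy alone, \cite{CT25} allows larger $k$ and has a smaller redundancy on large alphabets.

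\section{Preliminaries}

Logarithms without a base are binary, and $[N]=\{1,\dots,N\}$. We assume that $n$ is sufficiently large and use a word RAM with words of $\Theta(\log n)$ bits. All query algorithms are deterministic, all time bounds are worst-case, and all space bounds include the lookup tables.

\subsection{Trees and subpath queries}

Let $\Sigma=[\sigma]$ with $\sigma\ge2$, and fix a symbol $\Box\in\Sigma$. Trees are rooted, ordered and unranked. A node $v$ has a label $\ell(v)\in\Sigma$ and $\deg(v)$ children. Let $\$$ be a new symbol that is smaller than all of $\Sigma$, and put $\hat\Sigma=\Sigma\cup\{\$\}$. A word over $\hat\Sigma$ is \emph{packed} if it is written with $\lceil\log(\sigma+1)\rceil\le2\log\sigma$ bits per symbol.

The \emph{upward word} $\pi(v)$ is the infinite word that lists the labels from $v$ up to the root and continues with $\$\$\cdots$. Upward words are compared lexicographically. A node $v$ is an \emph{occurrence} of the pattern $a_1\cdots a_m\in\Sigma^m$, $m\ge1$, if $\pi(v)$ starts with $a_m\cdots a_1$.

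The \emph{first-child next-sibling encoding} $\fcns(t)$ is the binary tree whose inner nodes are the nodes of $t$. The left child of $v$ is its first child in $t$, and the right child is its next sibling in $t$. Each missing child is replaced by a leaf labeled $\Box$. The map $\fcns$ is injective.

\subsection{Basic data structures}

We use the following results.
\begin{enumerate}[(D1)]
\item A bit string of length $N$ with $r$ ones can be stored in $\log\binom Nr+\Oh(N\log\log N/\log N)$ bits with constant-time access, rank and select for both bit values \cite{RRR07}.
\item An unlabeled tree with $N$ nodes can be stored in $\Oh(N)$ bits with constant-time parent, first child and next sibling. One can also convert in constant time between the preorder number of a node and the positions of its two parentheses in the parenthesis string of the tree \cite{MR01}.
\item A set $X\subseteq[U]$, where $U\le n^{\Oh(1)}$, with $\Oh(\log U)$ bits of data per element can be stored in $\Oh((|X|+1)\log U)$ bits. Lookups take constant time \cite{FKS84}, and predecessor searches take time $\Oh(\log\log U)$ \cite{Wil83}.
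\item Such a set has a \emph{monotone minimal perfect hash function} of $\Oh(|X|\log\log n+\log n)$ bits, which maps every $x\in X$ to its rank in $X$ in constant time \cite{BBPV09}.
\end{enumerate}

\section{Entropy bounds for trees}\label{sec-entropy}

\subsection{Empirical entropies}

For functions $f,g$ on the nodes of a tree $t$, let
\[
H_t(f\mid g)=\sum_{v}\log\frac{|\{u : g(u)=g(v)\}|}{|\{u : g(u)=g(v),\ f(u)=f(v)\}|}.
\]
We omit $g$ if it is constant. Let $h^\ell_k(v)$ consist of the last $k$ labels on the path from the root to the parent of $v$, padded on the left with $\Box$. In a binary tree, let $h_k(v)$ consist of the last $k$ pairs (label, direction taken) on the path from the root to $v$, padded with $(\Box,0)$. Here $0$ means left and $1$ means right. In the notation of \cite{HLS20},
\begin{align*}
H^\ell_k(t)&=H_t(\ell\mid h^\ell_k), & H^{\deg}(t)&=H_t(\deg),\\
H^{\ell,\deg}_k(t)&=H_t(\deg\mid h^\ell_k,\ell), & H^{\deg,\ell}_k(t)&=H_t(\ell\mid h^\ell_k,\deg),
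\end{align*}
and the label-shape entropy is $H_k(t)=H_{\fcns(t)}(\ell,\deg\mid h_k)$. By \cite{HLS20} and \cite{Gan20}, respectively,
\begin{equation}\label{eq-chain}
H^\ell_k(t)+H^{\ell,\deg}_k(t)\le H^{\deg}(t)+H^{\deg,\ell}_k(t)\le H^{\deg}(t)+H^\ell_k(t).
\end{equation}

A \emph{trie} is a tree in which the labels of siblings strictly increase. Let $\chi_a(v)$ indicate whether $v$ has a child labeled $a$, and let $h'_k(v)$ be the last $k$ symbols of $h^\ell_k(v)\ell(v)$. The trie entropy of \cite{CT25} is $H^{\mathrm{trie}}_k(t)=\sum_{a\in\Sigma}H_t(\chi_a\mid h'_k)$.

\subsection{Finite-state models}\label{sec-models}

It is convenient to treat all these measures at once. A \emph{model} has a finite set $Q$ of states, an initial state, a probability distribution $\gamma_z$ on $\Sigma\times\N$ for every $z\in Q$, and a transition function $\delta$. It assigns a state $z(v)$ to every node, starting with the initial state at the root. There are two kinds:
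\begin{itemize}
\item An \emph{unranked model} runs on $t$, and every child of $v$ gets the state $\delta(z(v),\ell(v))$.
\item A \emph{binary model} runs on $\fcns(t)$, and the child of $v$ in direction $i$ gets the state $\delta(z(v),\ell(v),i)$.
\end{itemize}
The \emph{cost} of $t$ is the sum of $-\log\gamma_{z(v)}(\ell(v),\deg(v))$ over all nodes of the tree on which the model runs. Let $E_k(t)$ be the least cost of $t$ under a model of either kind with at most $(2\sigma)^k$ states. The minimum exists, because there are finitely many state assignments and the empirical distributions are optimal for each of them.

\begin{lemma}\label{lem-models}
For $k\ge1$ we have $E_k(t)\le H_k(t)$ and $E_k(t)\le H^\ell_k(t)+H^{\ell,\deg}_k(t)$. If $t$ is a trie, then $E_{k+1}(t)\le H^{\mathrm{trie}}_k(t)$.
\end{lemma}

\begin{proof}
With the empirical distributions, the binary model with $z(v)=h_k(v)$ has cost $H_k(t)$. The unranked model with $z(v)=h^\ell_k(v)$ has cost $H_t(\ell,\deg\mid h^\ell_k)=H^\ell_k(t)+H^{\ell,\deg}_k(t)$.

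For a trie we use a binary model. While it generates the children of a node $v$ of $t$, its state consists of $h'_k(v)$ and the label of the previous child, if any. It goes through the larger labels $a$ in increasing order and accepts $a$ with the empirical probability of $\chi_a=1$ given $h'_k(v)$. It emits an inner node with the first accepted label, or a leaf if there is none. Two more states emit the root of $\fcns(t)$ and its right child at no cost. The total cost is $H^{\mathrm{trie}}_k(t)$, and there are $\sigma^k(\sigma+1)+2\le(2\sigma)^{k+1}$ states.
\qed\end{proof}

\section{Sorting without storing the result}

This section provides the two kinds of radix pass. We begin with a version of the time--space trade-off for function inversion \cite{Hel80,FN99}. We need all preimages and cannot afford hidden logarithmic factors, so we include a proof. It uses Oechslin's rainbow tables \cite{Oec03}.

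\begin{lemma}\label{lem-invert}
Let $\tau\ge2$ and $\tau^4\le D\le n$ be integers, and let $f:[D]\to[D]$ take every value at most $\tau$ times. There is a structure of $\Oh(D\log D/\tau)$ bits that lists $f^{-1}(y)$, for any $y$, with $\Oh((\tau\log\tau)^3)$ evaluations of $f$ and other operations.
\end{lemma}

\begin{proof}
Choose a prime $p$ with $D\le p\le2D$, identify $[p]$ with the field $\mathbb F_p$, and extend $f$ by the identity. Put $h=\lceil\tau\ln\tau\rceil$ and $r=\lfloor p/(4\tau h)\rfloor$. Since $p\ge\tau^4\ge4\tau h$, we have
\[
\frac1{8\tau}\le\frac{rh}p\le\frac1{4\tau}.
\]
Let $g_1,\dots,g_h$ be independent uniformly random maps of the form $x\mapsto\alpha x+\beta$ with $\alpha,\beta\in\mathbb F_p$. Each of them sends two distinct points to a uniformly random pair. For $i\in[r]$ define the $i$-th \emph{chain} by
\[
y_{i,0}=i,\qquad x_{i,j}=g_j(y_{i,j-1}),\qquad y_{i,j}=f(x_{i,j})\qquad(j\in[h]).
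\]
The chain is \emph{good} if $y_{i,h}\ne y_{i',h}$ for all $i'\ne i$. A \emph{table} stores $g_1,\dots,g_h$ and a dictionary (D3) that maps $y_{i,h}$ to $i$ for all good chains. It \emph{covers} the points $x_{i,j}$ of these chains.

Fix $x$, and let $F_{i,j}$ be the event that $x_{i,j}=x$ and chain $i$ is good. If chain $i$ is not good, then for some $i'\neq i$ and $l\in[h]$ the event
\[
M_{i',l}:\quad y_{i,l-1}\ne y_{i',l-1}\ \text{ and }\ y_{i,l}=y_{i',l}
\]
occurs. Given $g_1,\dots,g_{l-1}$, this event has probability at most $\tau/p$. Given $g_1,\dots,g_{j-1}$, the event $x_{i,j}=x$ has probability $1/p$. Hence, for $l\ne j$, both occur with probability at most $\tau/p^2$. The same bound holds for $l=j$, since then a uniformly random pair has to lie in $\{x\}\times f^{-1}(f(x))$. It follows that
\[
\Pr[F_{i,j}]\ge\frac1p-\frac{rh\tau}{p^2}\ge\frac3{4p}.
\]
Two distinct events $F_{i,j}$ and $F_{i',j'}$ are disjoint if $j=j'$, and otherwise they occur together with probability at most $1/p^2$. By Bonferroni's inequality, $x$ is covered with probability at least
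\[
\frac{3rh}{4p}-\frac{(rh)^2}{2p^2}\ge\frac{rh}{2p}\ge\frac1{16\tau}.
\]
Thus $16h$ independent tables all miss $x$ with probability at most $e^{-h/\tau}\le1/\tau$. Fix $16h$ tables that miss at most $p/\tau$ points, and store those points in lists indexed by their $f$-values. Altogether we store $\Oh(hr+h^2+p/\tau)=\Oh(D/\tau)$ numbers of $\Oh(\log D)$ bits.

Given $y$, we try every table and every $j\in[h]$. We continue a chain from the value $y$ at step $j$ to its end and look up the result. If this yields an index $i$, we recompute $x_{i,j}$ and keep it if $f(x_{i,j})=y$. This finds all covered preimages in $\Oh(h^3)$ steps. Finally we add the list of missed preimages and remove duplicates.
\qed\end{proof}

For a string $S[1..N]$ of integers, let $\varphi_S(x)$ be the position of $x$ after stable sorting, that is, the rank of $(S[x],x)$ among all such pairs. The string itself is not stored in the next lemma. It is read through \emph{probes}, each of which returns one symbol. Part~(i) is essentially the select index of \cite{GOR10}, which builds on \cite{BHMR11,MRRR12}.

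\begin{lemma}\label{lem-sort}
Let $S\in[\rho]^N$ with $N\le2n$ and $\log n\le\rho\le\sqrt n$, and let $\tau$ be an integer with $\log\log n\le\tau\le\log n$.
\begin{enumerate}[(i)]
\item With $\Oh(N\log\log n+N\log\rho/\tau+n^{2/3})$ bits, one can evaluate $\varphi_S$ with one probe in constant time, and $\varphi_S^{-1}$ with $\Oh(\tau)$ probes and time.
\item With $\Oh(N\log\rho/\tau+n^{2/3})$ bits, one can evaluate $\varphi_S^{-1}$ with $\Oh((\tau\log\tau)^3)$ probes in time $\Oh((\tau\log\tau)^3\log\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $S$ into chunks of length $D=\rho\lceil\log n\rceil^4$. Then $D\ge\tau^4$ and $\log D=\Oh(\log\rho)$. Let $\psi_j$ be the stable sorting permutation of chunk $j$. If the last chunk is shorter, we store its permutation and the inverse explicitly.

For every symbol $a$ and chunk $j$ we store two numbers. The first, $G(a,j)$, counts the positions of $S$ whose pair (symbol, chunk) is lexicographically smaller than $(a,j)$. The second, $L(a,j)$, counts the positions in chunk $j$ with a symbol smaller than $a$. If $x$ is the $x'$-th position of chunk $j$ and $S[x]=a$, then
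\[
\varphi_S(x)=G(a,j)+\psi_j(x')-L(a,j).
\]
Conversely, $(a,j)$ is found from $\varphi_S(x)$ by a predecessor search among the values $G(a,j)$ of the pairs that occur. All this takes $\Oh(N/\log^3n+n^{2/3})$ bits. It remains to treat the permutation $\psi$ of one full chunk. We call $(S[x],x)$, with $x$ numbered within the chunk, the \emph{key} of $x$.

For (i), a hash function (D4) on the keys evaluates $\psi$ with one probe. On every cycle of $\psi$ of length at least $\tau$, we mark elements at distances between $\tau$ and $2\tau$. Every marked element stores the preceding marked one. With a bit string for the marks, this takes $\Oh(D+D\log D/\tau)$ bits. To find $\psi^{-1}(y)$, follow the cycle from $y$, jump back at the first marked element, if there is one, and continue until the next element is $y$. This takes $\Oh(\tau)$ steps.

For (ii), store the keys of ranks $\tau,2\tau,\dots$ together with their ranks by (D3). One probe and one predecessor search then evaluate $f(x)=\lceil\psi(x)/\tau\rceil$. To find $\psi^{-1}(y)$, list $f^{-1}(\lceil y/\tau\rceil)$ by Lemma~\ref{lem-invert} and sort these at most $\tau$ positions by their keys.
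\qed\end{proof}

\section{An index for labeled unranked trees}

We can now state the main result. By Lemma~\ref{lem-models} and \eqref{eq-chain}, its leading term is at most each of the four bounds compared in \cite{HLS20}. As in the XBW transform, nodes are addressed by identifiers internal to the index. A \emph{move} goes from the current node to its parent, first child or next sibling and returns the label found there, or reports that no such node exists.

\begin{theorem}\label{thm-main}
Let $t$ be a tree with $n$ nodes over an alphabet of size $\sigma\ge2$, where $\log_\sigma n\ge(\log\log n)^{18}$. There is a data structure of at most
\[
E_k(t)+\Oh\left(\frac{n\log\sigma}{\log\log n}\right)
\]
bits, simultaneously for all $1\le k\le\log_\sigma n/(\log\log n)^{14}$, that
\begin{enumerate}[(i)]
\item counts the occurrences of a pattern of length $m$ in time $\Oh(m)$,
\item lists them in additional time $\Oh(\log_\sigma n)$ per occurrence, and
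\item performs any sequence of moves that starts at the root or at a listed occurrence in constant time per move.
\end{enumerate}
\end{theorem}

We derive it from the following trade-off.

\begin{theorem}\label{thm-tradeoff}
Let $t$ be a tree with $n$ nodes over an alphabet of size $\sigma\ge2$. Let $q$ and $B$ be integers with $q\ge\log\log n$ and $q^4\le B\le\frac1{24}\log_\sigma n$. There is a data structure of at most
\[
E_k(t)+\Oh\left(n\log\sigma\cdot\left(\frac kB+\frac B{\log_\sigma n}+\frac1q\right)\right)
\]
bits, simultaneously for all $k\ge1$, that counts the occurrences of a packed pattern of length $m$ in time $\Oh(q^4m/B+q^{13}B)$, lists them in additional time $\Oh(q^{10}B)$ each, and supports moves as in Theorem~\ref{thm-main}.
\end{theorem}

Fix $t$, $q$ and $B$ as in Theorem~\ref{thm-tradeoff}, and put
\[
s=q^2,\qquad b=\lfloor\tfrac1{24}\log_\sigma n\rfloor\ge B .
\]
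After rounding $B$ down we may assume that $s$ divides $B$. We call $\Oh(n\log\sigma/q)$ bits \emph{negligible}. A bit string is \emph{sparse} if it has length $\Oh(n\log\sigma)$ and $\Oh(n/s)$ ones. Since $\log\log n\le q\le(\log n)^{1/4}$, (D1) stores a sparse bit string in negligible space.

We will apply Lemma~\ref{lem-sort} to strings whose symbols are words of length at most $d$, where $d\in\{s,B\}$. Such a word is packed and prefixed with a one bit. The resulting integers are ordered first by the length of the word and then lexicographically. They lie in a range $[\rho]$ with $\log n\le\rho\le\sqrt n$ and $\log\rho=\Oh(d\log\sigma)$.

\subsection{The sliced tree}

Let $\hat t$ be obtained by putting a path of $g$ \emph{dummy} nodes labeled $\$$ above the root of $t$, where $g\in[B]$. Its root $\top$ has depth $0$. The upward words of the nodes of $t$ do not change, and no dummy node is an occurrence of a pattern. Let $R$ and $R'$ be the sets of nodes of $\hat t$ whose depth is divisible by $B$ and by $s$, respectively, so that $R\subseteq R'$. For uniformly random $g$, a node of $t$ lies in $R$ with probability $1/B$ and in $R'$ with probability $1/s$. The nodes of $t$ thus contribute $2n$ to $B|R|+s|R'|$ in expectation, and we can fix $g$ such that
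\[
|R|=\Oh(n/B)\quad\text{and}\quad|R'|=\Oh(n/s).
\]

For a node $v\ne\top$, its \emph{owner} $\own(v)$ is its nearest proper ancestor in $R$, and its \emph{anchor} $\anc(v)$ is its nearest proper ancestor in $R'$. Let $w_2(v)$ list the labels from $v$ up to, but excluding, the anchor. Let $w_1(v)$ list those from the anchor up to, but excluding, the owner. Then
\begin{equation}\label{eq-split}
\pi(v)=w_2(v)\,\pi(\anc(v))\quad\text{and}\quad\pi(\anc(v))=w_1(v)\,\pi(\own(v)).
\end{equation}
The word $w(v)=w_2(v)w_1(v)$ has length at most $B$. It determines its two parts, because $1\le|w_2(v)|\le s$ and $s$ divides $|w_1(v)|$.

Order $R$ by upward words, breaking ties by the preorder of $\hat t$, and call this order $\prec$. Its least element is $\top$. The \emph{sliced tree} $t'$ has a new root labeled $\$$. The children of this root are \emph{copies} of the nodes of $R$, in the order $\prec$. Below the copy of $r$ we put all nodes with owner $r$, arranged as in $\hat t$.

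Apart from its possible copy, every node $v\ne\top$ of $\hat t$ appears exactly once in $t'$, and it is a leaf there if $v\in R$. Its preorder number in $t'$ is its \emph{identifier}. The tree $t'$ has at most $2n$ nodes and height at most $B+1$. By construction,
\begin{equation}\label{eq-owner}
\own(u)\prec\own(v)\quad\Longrightarrow\quad u\text{ precedes }v\text{ in the preorder of }t'.
\end{equation}

\subsection{Compressing the sliced tree}

A \emph{cluster} is given by a node, called its \emph{top}, and some consecutive children of that node. Its \emph{members} are these children and their descendants, except that the proper descendants of at most one member, called the \emph{port}, are left out. The top is not a member. Decompositions of the following kind are standard.

\begin{lemma}\label{lem-cluster}
The non-root nodes of $t'$ can be partitioned into $\Oh(n/b)$ clusters with at most $2b$ members each, such that every top is a port or the root.
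\end{lemma}

\begin{proof}
Call a node \emph{big} if its subtree has more than $b$ nodes. The \emph{weight} of a big node is one plus the total size of the subtrees of its children that are not big. The weights sum to $|t'|$. Mark the root, the big nodes of weight greater than $b$, and the nodes with at least two big children. A big node without big children has weight greater than $b$, and such nodes outnumber those with at least two big children. So we have marked $\Oh(n/b)$ nodes.

The unmarked big nodes form downward paths. Go down each path and add up the weights. Whenever the sum exceeds $b$, mark the current node and reset the sum to zero. This adds $\Oh(n/b)$ marks.

For a child $v$ of a marked node $u$, the \emph{piece} of $v$ consists of the nodes in the subtree of $v$ whose nearest marked proper ancestor is $u$. If $v$ is big, its piece has at most $b+1$ nodes, exactly one of which is marked. We make it a cluster with that node as its port. Otherwise the piece is a whole subtree with at most $b$ nodes. The pieces of the second kind form $\Oh(n/b)$ maximal sequences of consecutive siblings. We group each sequence from left to right, closing a cluster as soon as it has at least $b$ members or the sequence ends.
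\qed\end{proof}

The \emph{type} $T_C$ of a cluster $C$ is the labeled tree induced by its top and its members. There are at most $(4(\sigma+1))^{2b+1}\le\sigma^{12b}\le\sqrt n$ possible types. Sort the types by decreasing frequency, and give the $i$-th one the $i$-th word of $\varepsilon,0,1,00,01,\dots$ as its codeword. This code does not depend on $k$. The next lemma bounds its length by the entropy of the \emph{original} tree.

\begin{lemma}\label{lem-entropy}
For every $k\ge1$, the codewords of all clusters have total length at most $E_k(t)+\Oh\bigl(\frac nB(k\log\sigma+\log b)\bigr)$.
\end{lemma}

\begin{proof}
Let $c$ be the number of clusters. If the $i$-th type occurs $c_i$ times, then its codeword has length $\lfloor\log i\rfloor\le\log(c/c_i)$. By Gibbs' inequality, the total length is therefore at most $\sum_C-\log\mu(T_C)$ for every function $\mu\ge0$ on trees with $\sum_T\mu(T)\le1$.

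To define $\mu$, take a model that attains $E_k(t)$ and extend its transition function arbitrarily to the label $\$$. We generate a random tree top-down. The root receives the initial state. A node that has received the state $z$ is \emph{exceptional} with probability $1/b$. In that case its state is replaced by a uniformly random one, and its label and degree are drawn uniformly from $\hat\Sigma\times\{0,\dots,2b\}$. Otherwise its label and degree are drawn from $\gamma_z$. Its children then receive their states by $\delta$. Let $\mu(T)$ be the probability of generating $T$ if the model is unranked, and of generating $\fcns(T)$ if it is binary.

We bound $\mu(T_C)$ from below by the probability of one particular execution. Call a node of $T_C$ \emph{critical} if it is the top, the last child of the top, the port, a dummy node, the root of $t$, a node of $R$, or a copy. All clusters together have $\Oh(c+B+|R|)=\Oh(n/B)$ critical nodes. Every other node $v$ of $T_C$ is a member of $C$ and a node of $t$. It has the same children and the same next sibling, if any, in $T_C$ as in $t$. Its parent in $T_C$ is its parent in $t$ or the copy of that parent.

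For an unranked model, we choose the critical nodes as the exceptional ones. For a binary model, we choose the critical nodes and their children in $\fcns(T_C)$. An exceptional node that is a node of $t$, or a copy of one, is given the state that the model assigns to that node when run on $t$ or $\fcns(t)$. The other exceptional nodes get arbitrary states.

In the unranked case, a non-exceptional node is itself a node of $t$. In the binary case it is the left or right child of a non-critical node $v$, and we identify it with the same child of $v$ in $\fcns(t)$. By induction on the depth, it has in both cases the same state, label and degree as this counterpart. No counterpart is used twice, since every node of $t$ is a member of only one cluster. The draws from the distributions $\gamma_z$ thus contribute at most $E_k(t)$ to the negative logarithms of the probabilities of our executions.

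Each of the $\Oh(n)$ non-exceptional nodes contributes a further $-\log(1-1/b)\le2/b$. Each of the $\Oh(n/B)$ exceptional nodes contributes at most
\[
\log b+k\log(2\sigma)+\log((\sigma+1)(2b+1))=\Oh(k\log\sigma+\log b).
\]
Adding these terms proves the lemma.
\qed\end{proof}

\begin{lemma}\label{lem-store}
The tree $t'$ can be stored within the space bound of Theorem~\ref{thm-tradeoff} so that, from the preorder number of a node $v$, one obtains in constant time its label, its parent, first child and next sibling in $t'$, and the packed word $w(v)$ where this is defined.
\end{lemma}

\begin{proof}
Form the \emph{cluster tree}, in which the parent of a cluster is the cluster whose port is its top. The root of $t'$ is treated as the only member and the port of an additional cluster. Store this tree by (D2). Concatenate the codewords in its preorder, and write their lengths in unary in a sparse bit string. For every cluster, store the position of its port within its type, and the packed word of labels from its top to the root of $t'$. These words take $\Oh((n/b)B\log\sigma)$ bits in total. A table of $\sqrt n\log^{\Oh(1)}n$ bits gives, for every codeword and every node of its type, the parent, first child and next sibling within the type and the word of labels up to the top. Since $(n/B)\log b$ is negligible, Lemma~\ref{lem-entropy} yields the space bound.

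To the opening parenthesis of a cluster, assign its members up to and including the port in preorder, or all members if it has no port. Assign the remaining members to its closing parenthesis. Reading the parentheses from left to right then lists $t'$ in preorder. We write the numbers of assigned members in unary in a sparse bit string. This converts in constant time between a preorder number and a pair (cluster, node of its type).

Within a cluster we use the table. A step out of a cluster goes to its top, from its port to the first child, or from the last child of its top to the next sibling. These are parent, first-child and next-sibling steps in the cluster tree. Finally, $w(v)$ is obtained by concatenating the word from the table with the word stored for the cluster and deleting the labels of the copy and of the root.
\qed\end{proof}

\subsection{Moving between slices}

Explicit pointers between the nodes of $R$ and their copies would be too large. The choice of $\prec$ turns these links into a stable sorting permutation.

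\begin{lemma}\label{lem-link}
With negligible additional space, one can compute the copy of a node in $R\setminus\{\top\}$ in constant time, and the owner of a node in time $\Oh(q)$. Consequently, the first $lB$ symbols of $\pi(v)$ can be obtained in packed form in time $\Oh(ql)$ for $l\ge1$.
\end{lemma}

\begin{proof}
Let $r_1,\dots,r_N$ be the nodes of $R\setminus\{\top\}$ in the preorder of $t'$, and put $S[x]=w(r_x)$. All these words have length $B$. We claim that the copy of $r_x$ is copy number $1+\varphi_S(x)$. It suffices to show that $(S[x],x)<(S[y],y)$ implies $r_x\prec r_y$.

This is clear if $S[x]<S[y]$. So let $S[x]=S[y]$ and $x<y$. If $r_x$ and $r_y$ have the same owner, then their upward words agree and $r_x$ precedes $r_y$ in $\hat t$. Otherwise $\own(r_x)\prec\own(r_y)$ by \eqref{eq-owner}. If the two owners have different upward words, then $\pi(r_x)<\pi(r_y)$. If they have the same upward word, then they have the same depth, because $\top$ is the only dummy node in $R$. The whole subtree of $\own(r_x)$ then precedes that of $\own(r_y)$ in $\hat t$, and $\pi(r_x)=\pi(r_y)$. In all cases $r_x\prec r_y$.

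Mark the nodes $r_x$ and the copies in two sparse bit strings over the preorder of $t'$. A probe to $S$ now takes constant time by Lemma~\ref{lem-store}. Apply Lemma~\ref{lem-sort}(i) with $\tau=q$. As $N=\Oh(n/B)$ and $\log\rho=\Oh(B\log\sigma)$, the space is negligible. Copies are found with $\varphi_S$. The copy of $\own(v)$ is the last copy before $v$ in preorder. If this is the first copy, the owner is $\top$, and otherwise we find it with $\varphi_S^{-1}$. The last statement follows by iterating $\pi(v)=w(v)\pi(\own(v))$.
\qed\end{proof}

\subsection{Accessing the nodes in sorted order}

The next lemma replaces the sorted node list of the XBW transform. The fast pass of Lemma~\ref{lem-sort}(i) costs $\log\log n$ bits per item, so we apply it to groups of nodes. The slow pass of Lemma~\ref{lem-sort}(ii) is applied to all nodes, but only to words of length at most $s$.

\begin{lemma}\label{lem-access}
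The nodes $v\ne\top$ of $\hat t$ can be arranged in $s$ lists $A_1,\dots,A_s$, each sorted by upward words, such that any entry $A_e[i]$ can be computed in time $\Oh(q^{10}B)$ with negligible additional space.
\end{lemma}

\begin{proof}
A \emph{run} is a maximal interval of consecutive identifiers whose nodes have the same anchor. Consider the nodes with a given anchor $a$. They are obtained from one interval, the proper descendants in $t'$ of $a$ or of its copy, by removing the proper descendants of the nodes of $R'$ with anchor $a$. Each removal deletes at most one interval. Hence there are at most $2|R'|=\Oh(n/s)$ runs. We mark their first nodes in a sparse bit string. All nodes of a run have the same owner and the same word $w_1$.

\emph{First pass.} Let $S_1[x]$ be the word $w_1$ of the $x$-th run in preorder. A probe takes constant time. Apply Lemma~\ref{lem-sort}(i) to $S_1$ with $\tau=B$. The space is $\Oh((n/s)(\log\log n+\log\sigma))$, which is negligible.

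After stable sorting by $S_1$, the runs with the same length $|w_1|$ form a contiguous class. By \eqref{eq-split} and \eqref{eq-owner}, each class is sorted by the upward words of the anchors. Merge the classes into one list $U$ that is sorted by these words, keeping the order within each class. Let $d_i$ be the length $|w_1|$ of the run $U[i]$. We store all $d_i$ in an array, together with a hash function (D4) for the lexicographically ordered pairs $(d_i,i)$. This takes $\Oh((n/s)\log\log n)$ bits. Since the merge preserves the order within each class, the rank of $(d_i,i)$ is the position of $U[i]$ after the stable sort. One evaluation of $\varphi_{S_1}^{-1}$ therefore yields $U[i]$, in time $\Oh(B)$.

\emph{Second pass.} Let $Y$ be the list of nodes obtained by writing out the runs $U[1],U[2],\dots$ in turn. It contains every $v\neq\top$ once and is sorted by $\pi(\anc(v))$. A sparse bit string marks the positions in $Y$ where runs begin. Since the identifiers in a run are consecutive, any entry of $Y$ can be computed in time $\Oh(B)$.

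Put $S_2[x]=w_2(Y[x])$ and apply Lemma~\ref{lem-sort}(ii) with $\tau=q^3$. Here $\log\rho=\Oh(q^2\log\sigma)$, so the space is negligible. After stable sorting by $S_2$, the nodes with $|w_2(v)|=e$ form a contiguous list $A_e$, whose starting position we store. By \eqref{eq-split}, this list is sorted by upward words. An entry is computed with $\Oh((q^3\log q)^3)=\Oh(q^{10})$ probes. Each of them takes time $\Oh(B+\log\log n)=\Oh(B)$.
\qed\end{proof}

\subsection{Answering queries}

\begin{proof}[of Theorem~\ref{thm-tradeoff}]
We store the structures of Lemmas~\ref{lem-store}--\ref{lem-access}. In addition, we sample every $\lceil\log n\rceil^2$-th entry of each list $A_e$ and store its identifier. View the upward words of the samples of $A_e$ as sequences of \emph{blocks} of $B$ symbols, and build their compacted trie. Every trie node stores its depth in blocks, the interval of samples below it, and the first blocks of its outgoing edges by (D3). Equal words share a leaf, and leaves have infinite depth. This takes $\Oh(\log n)$ bits per sample, which is negligible.

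\emph{Counting and listing.} Put $l=\lceil m/B\rceil$. Reverse the pattern, using a table for words of length at most $B$. Let $x^-$ and $x^+$ be the results of padding it to $l$ blocks with $\$$ and with the largest symbol, respectively. A node $v$ is an occurrence exactly if the first $l$ blocks of $\pi(v)$ lie between $x^-$ and $x^+$, inclusive. So the occurrences form an interval in each $A_e$, and we need to locate each $x\in\{x^-,x^+\}$ in that list.

We first locate $x$ among the samples by the blind search of \cite{FG99}. Descend in the trie as long as the current depth $d$ is less than $l$ and some edge starts with block $d+1$ of $x$. Read the first $l$ blocks of any sample below the last node reached, by Lemma~\ref{lem-link}. Let $h$ be the number of initial blocks on which they agree with $x$, and let $u$ be the first node of the descent with depth at least $h$. The samples to the left of the interval of $u$ are smaller than $x$, and those to the right are larger. For the samples inside the interval there are three cases:
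\begin{itemize}
\item If $h=l$, they all start with $x$.
\item If $h<l$ and $u$ has depth greater than $h$, they all compare with $x$ as the sample that was read.
\item If $h<l$ and $u$ has depth $h$, no edge of $u$ starts with block $h+1$ of $x$. A predecessor search for this block separates the smaller samples from the larger ones.
\end{itemize}
This takes time $\Oh(ql)$ and confines the wanted endpoint to $\Oh(\log^2n)$ consecutive entries of $A_e$. A binary search finishes in $\Oh(\log\log n)=\Oh(q)$ steps. Each step computes one entry by Lemma~\ref{lem-access} and reads $l$ blocks by Lemma~\ref{lem-link}. Over all $s=q^2$ lists, the time is
\[
\Oh\bigl(q^2\cdot q\cdot(q^{10}B+ql)\bigr)=\Oh(q^{13}B+q^4m/B).
\]
The count is the total length of the $s$ intervals, and their entries are listed by Lemma~\ref{lem-access}.

\emph{Moves.} Along with the current node $v$ we keep a possibly unfinished computation of $\own(v)$, which every move advances by a constant number of steps. At the start of a walk this computation is finished: the owner of the root of $t$ is $\top$, and for a listed occurrence we include the time $\Oh(q)$ in the listing time.

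A move that does not change the owner is a move in $t'$. Only two kinds of move change it. The first goes from $v\in R$ to its first child. We pass through the copy of $v$ in constant time, and the new owner is $v$. The second goes from a node $v$ with $|w(v)|=1$ to its parent $r=\own(v)$. It needs the result of the current computation and starts the computation of $\own(r)$. Since $|w(r)|=B$, at least $B-1$ moves pass before the new result is needed. As $q\le B-1$, it is ready in time.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm-main}]
Apply Theorem~\ref{thm-tradeoff} with $q=\lceil\log\log n\rceil$ and $B=\lfloor\log_\sigma n/q^{13}\rfloor$. The assumption on $\sigma$ gives $B\ge q^4$. For the stated values of $k$, both $k/B$ and $B/\log_\sigma n$ are $\Oh(1/q)$, which proves the space bound. Packing the pattern and finding its intervals takes time $\Oh(m+\log_\sigma n)$. This is $\Oh(m)$ if $m>\frac12\log_\sigma n$. The counts of all other patterns are stored in a table of $\Oh(\sqrt n\log n)$ bits. To list the occurrences of such a short pattern, we run the search only if its count is positive and charge the time to the first occurrence.
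\qed\end{proof}

With an additive term in the query time, we reach all orders $k=o(\log_\sigma n)$.

\begin{corollary}\label{cor-all}
Let $\log_\sigma n\ge(\log\log n)^5$ and $1\le k=o(\log_\sigma n)$. Then $t$ has an index of $E_k(t)+o(n\log\sigma)$ bits that counts the occurrences of a pattern of length $m$ in time $\Oh(m+(\log\log n)^{13}\log_\sigma n)$.
\end{corollary}

\begin{proof}
Take $q=\lceil\log\log n\rceil$ and $B=\max\{q^4,\lceil\sqrt{k\log_\sigma n}\,\rceil\}$ in Theorem~\ref{thm-tradeoff}.
\qed\end{proof}

\section{Comparison with the XBW transform}\label{sec-xbw}

Sort the nodes of $t$ by upward words, breaking ties by preorder, and write down the labels of the children of each node in turn. Apart from the root label, the result $X(t)$ is the label string of the XBW transform. Siblings are adjacent in $X(t)$, so one might hope that the higher-order entropy of this string already accounts for the label-shape entropy. The following example rules this out. As usual, the $k^{th}$-order entropy of a string charges each position the negative logarithm of the empirical probability of its symbol, given the $k$ preceding symbols.

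\begin{lemma}\label{lem-xbw}
For infinitely many $n$ there is a trie $t$ with $n$ nodes and four labels such that $H_2(t)=\Oh(\sqrt n\log n)$ and, for all $1\le k\le\log n-4$,
\begin{enumerate}[(i)]
\item $H^\ell_k(t)=\Omega(n)$,
\item $H^{\mathrm{trie}}_k(t)=\Omega(n)$, and
\item the $k^{th}$-order entropy of the string $X(t)$ is $\Omega(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the labels $b_0<b_1<a<c$ with $\Box=c$. For large $d$, let $N=2^d+d-1$ and let $x_1\cdots x_N$ be a de Bruijn word over $\{b_0,b_1\}$, in which every word of length $d$ occurs exactly once. In term notation, put $u_1(x)=a(x)$ and $u_{j+1}(x)=a(x,u_j(x))$, and let
\[
t=c\bigl(u_N(x_1),\,c\bigl(u_N(x_2),\,\dots\,c(u_N(x_N))\dots\bigr)\bigr).
\]
This trie has $n=N(2N+1)\le4^{d+1}$ nodes, so $k\le2d-2$.

Consider the following rules for $\fcns(t)$, where $x\in\{b_0,b_1\}$. A node whose history $h_2$ ends in $(x,0)$ or equals $(x,1)(a,1)$ is a leaf. A node whose history ends in $(x,1)$ is an inner node labeled $a$. A node with history $(x,1)(a,0)$ is an inner node labeled $x$. All but $\Oh(N)$ nodes are covered by a rule and obey it, and each of the others contributes at most $\log(2n+1)$ to $H_2(t)$. If a history occurs at $\alpha$ nodes that obey its rule and at $\beta$ other nodes, the former contribute $\alpha\log(1+\beta/\alpha)\le\beta\log e$. Hence $H_2(t)=\Oh(N\log n)$.

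For the lower bounds, note that two different symbols in the same context have probabilities that sum to at most one. Together they contribute at least two bits. There are $N(N-1)$ disjoint pairs of siblings labeled $x_i$ and $a$, which gives (i).

There are $N(N-k+1)=\Omega(n)$ nodes $v$ with $h'_k(v)=a^k$. The fraction of them with a child labeled $b_0$ tends to $1/2$, which gives (ii).

Finally, fix $1\le j<N$. The nodes whose upward words start with $a^jc$ are consecutive in the sorted order. Their upward words are $a^jc^i\$\$\cdots$ for $i=1,\dots,N$, in this order, so their children form the factor $x_1ax_2a\cdots x_Na$ of $X(t)$. By the de Bruijn property, the $2^d$ positions of $x_d,\dots,x_N$ in this factor split into pairs that carry different symbols and have the same $2d-2$ preceding symbols. Summing over $j$ gives an entropy of at least $(N-1)2^d=\Omega(n)$.
\qed\end{proof}

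On these tries the index of Theorem~\ref{thm-main} takes $o(n)$ bits and still counts in time $\Oh(m)$.

\section{Open problems}

Theorem~\ref{thm-main} misses the range $k=o(\log_\sigma n)$ by a power of $\log\log n$, and Corollary~\ref{cor-all} covers that range only with an additive term in the query time. Is time $\Oh(m)$ possible throughout? A second question concerns highly compressible trees. For the tries of Lemma~\ref{lem-xbw}, our redundancy is much larger than the entropy. For fixed $k$ and $\sigma$, is there an index of $\Oh(H_k(t))+\log^{\Oh(1)}n$ bits with query time $m\log^{\Oh(1)}n$? Finally, our exponents are far too large for realistic inputs. It remains open whether a simpler index can realize the savings that were measured on XML documents in \cite{HLS20}.

\end{document}
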